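# Reappearance of Spurious States in Analog Associative Memories: Quantization versus Skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which firing-rate codes let a network of threshold-linear units sustain mixtures of many memories. For a bounded code scaled to unit variance, we compare its skewness $\gamma$ with the step $\ell$ in which its rates are quantized ($\ell=0$ if they are not). If $|\gamma|<\ell$, symmetric $n$-mixtures are stable in mean field theory at zero load for a fraction $(1-|\gamma|/\ell)/2$ of all orders $n$, one value of the sparseness or gain being excepted. This covers binary codes, and the ternary code of Roudi and Treves at sparseness $1/2<a<3/4$. In finite networks with regulated activity and small load $\alpha$, such mixtures are attractors for large $n$ up to order $\alpha^{-1/2}$. If $|\gamma|>\ell$, every mean field mixture that is spread thinly enough and omits some stored pattern is unstable, whether it is symmetric or not.

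## I. Introduction

An autoassociative network is meant to complete a cue into one of its stored patterns. Hebbian learning may also create attractors that blend several patterns, and a cue that falls into one of them is never completed. With $p$ patterns there are $\binom pn$ ways to blend $n$ of them equally, so nearly all the candidates are mixtures of high order. What property of the neural code decides whether these are stable?

For binary units and unbiased binary patterns, Amit, Gutfreund and Sompolinsky found a parity rule: at low temperature odd mixtures are stable and even ones are not [1]. Newman proved that mixtures persist at small extensive load [2], and Gayrard has constructed large families of asymmetric ones of any fixed order [3]. Mixed states of binary units have also been analysed for sparse patterns [4] and for patterns with blank entries [5].

Graded units have a smoother landscape. Spin glass states become fewer with sigmoid units [6], and are largely suppressed with threshold-linear ones [7,8]. Roudi and Treves [9] examined symmetric 2- and 3-mixtures of threshold-linear units under binary, ternary and exponential coding. They found stable ones only for binary codes that are not sparse, and concluded that mixture states are a pathology of binary coding. Spurious states of threshold-linear networks have since been characterized for a different learning rule [10]. We know of no treatment of high orders for the Hebbian rule.

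Here we show that, for bounded codes, the relevant distinction at high order is not between binary and non-binary. Skewness destabilizes a mixture, and quantization can hold it together. Both effects are of size $n^{-1/2}$, as in Esseen's correction to the central limit theorem for lattice variables [11], so neither disappears relative to the other as $n$ grows.

When the step exceeds the skewness, an arithmetic rule replaces the parity rule, and we compute the fraction of orders that it selects (Theorem 1). When the skewness exceeds the step, no thinly spread mean field mixture that omits a pattern is stable (Theorem 2). We then prove, without replicas, that the selected mixtures are attractors of the finite regulated network up to orders $n\sim\alpha^{-1/2}$, beyond which crosstalk displaces them by more than their mutual distance (Theorem 3). The case in which step and skewness are equal is left open.

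## II. Threshold-linear model

The activities $\eta_i^\mu$ of $N$ units in $p$ patterns are drawn independently from a bounded, non-constant distribution, the *code*. As in [9], $\eta\ge0$ and $\langle\eta\rangle=\langle\eta^2\rangle=a$. We write $\langle\cdot\rangle$ for expectations and $[\,\cdot\,]$ for averages over the $N$ units. Put

$$\xi=\frac{\eta-a}{\sqrt{a(1-a)}},\qquad |\xi|\le M,\qquad \gamma=\langle\xi^3\rangle .$$

The *step* $\ell$ is the largest number such that $\xi$ takes its values in a progression $\xi_0+\ell\mathbb Z$. If there is no such progression, $\ell=0$. The letters $c,C$ denote positive constants, which depend only on the code unless we say otherwise.

The weights, overlaps and inputs are

$$J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad m_\mu=[\xi^\mu V],\qquad h_i=\sum_jJ_{ij}V_j=m\cdot\xi_i . \tag{1}$$

These are the weights of [9], up to a factor $(1-a)/a$ absorbed in the gain, except that we keep the self-couplings. They are of the order of the load $\alpha=p/N$. Following [9], the activity is regulated to remain in

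$$\Omega=\{V\ge0:\ [V]=[V^2]=a\}.$$

All units are updated together,

$$V_i^+=g\,(h_i-\vartheta)_+, \tag{2}$$

with $g>0$ and $\vartheta$ chosen so that $V^+\in\Omega$. We shall check that this choice is possible wherever we use it. For every $V\in\Omega$, the Cauchy–Schwarz inequality gives

$$[hV]\le a\vartheta+[(h-\vartheta)_+V]\le a\vartheta+\sqrt{a\,[(h-\vartheta)_+^2]}=[hV^+],$$

with equality throughout only for $V=V^+$. Since $[hV]=|m|^2$ and $[hV^+]=m\cdot m^+$, the energy $-|m|^2/2$ decreases strictly except at fixed points. An *attractor* is a fixed point that is a local minimum of the energy on $\Omega$.

Mean field theory at zero load replaces $[\,\cdot\,]$ by $\langle\cdot\rangle$. Put $u=m/|m|$, $S=u\cdot\xi$, $\theta=\vartheta/|m|$ and $A=\{S>\theta\}$. A *solution* is a pair $(u,\theta)$ such that

$$\langle\xi\,(S-\theta)_+\rangle=Bu,\qquad B=\langle S(S-\theta)_+\rangle>0 . \tag{3}$$

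Its gain is $1/B$, and $|m|$ is fixed by the mean activity. With $\psi_k=\langle(S-\theta)^k1_A\rangle$, the threshold is determined by one of the conditions

$$\text{(R)}\quad \hat a(\theta):=\psi_1^2/\psi_2=a,\qquad\qquad\text{(G)}\quad B(\theta)=1/g,\quad g>1 .$$

Condition (R) describes the regulation above. Under (G) the gain is a given parameter, as in the calculations of [9], and only the mean activity is regulated.

A small change $\delta$ of $m$ changes the rates by $g(\delta\cdot\xi-c_0-c_1S)1_A$, where $c_0,c_1$ account for the readjustment of threshold and gain. Under (R) this change must be orthogonal to $1_A$ and $S1_A$. The Jacobian of the update therefore has quadratic form $Q(\delta)/B$, where

$$Q(\delta)=\min_{c_0,c_1}\big\langle(\delta\cdot\xi-c_0-c_1S)^2\,1_A\big\rangle . \tag{4}$$

Under (G) one sets $c_1=0$, and with frozen gain and threshold $c_0=c_1=0$. Both restrictions increase $Q$. A solution is *stable* if $P(S=\theta)=0$ and $Q(\delta)<B|\delta|^2$ for all $\delta\neq0$. It is *unstable* if $Q(\delta)>B|\delta|^2$ for some $\delta$.

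Let $z$ be a standard Gaussian variable, $\phi$ its density, and $\Psi_k(\theta)=\int_\theta^\infty(x-\theta)^k\phi(x)\,dx$. The Berry–Esseen inequality [12] gives, for any vector $w\ne0$,

$$\sup_x\big|P(w\cdot\xi\le x)-P(|w|z\le x)\big|\le C\max_\mu|w_\mu|/|w| . \tag{5}$$

For any distribution of $S$, including an empirical one, $\hat a$ is continuous and non-increasing where it is defined, because $\hat a'=2\psi_1(\psi_1^2-\psi_0\psi_2)/\psi_2^2\le0$. Likewise $B'=-\langle S1_A\rangle\le0$. As $\max_\mu|u_\mu|\to0$, we have $\psi_k\to\Psi_k$ uniformly for bounded $\theta$. Thus $\hat a\to\Psi_1^2/\Psi_2$ and $B\to\Psi_0$, together with their derivatives. Both limits fall from 1 to 0 with strictly negative slope. Each of (R) and (G) then has a unique root, which tends to the number $t$ defined by

$$\Psi_1(t)^2=a\Psi_2(t)\quad\text{or}\quad\Psi_0(t)=1/g, \tag{6}$$

respectively. One has $t=0$ at $a=1/\pi$ or $g=2$, and $t<0$ for $a>1/\pi$ or $g<2$.

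## III. Mean field mixtures and their stability

### A. Symmetric mixtures

Let $u$ have $n$ components equal to $n^{-1/2}$ and the others zero, with $2\le n<p$. By symmetry, (3) holds at every $\theta$ with $0<P(A)<1$. If $\delta\perp u$, then $\delta\cdot\xi$ is orthogonal to $1_A$ and $S1_A$. These directions therefore decouple from $u$ and do not feel the regulation. On them, the form $|\delta|^2-Q(\delta)/B$ has the eigenvalues

$$\lambda_j=1-H_j/B,\qquad H_j=\langle Y_j1_A\rangle,\qquad Y_2=\tfrac12(\xi^1-\xi^2)^2,\quad Y_3=1,$$

where the superscripts are pattern indices. As in [9], $\lambda_2$ governs differences between the mixed patterns, and $\lambda_3$ the entry of a new pattern.

The direction $u$ is stable under either regulation. Under (R), $Q(u)=0$. Under (G), $Q(u)=B-\langle S1_A\rangle(\langle S\,|\,A\rangle-\theta)<B$. With frozen gain and threshold its eigenvalue is $\lambda_1=-\theta\langle S1_A\rangle/B$, which is positive exactly when $\theta<0$.

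Put $T_n=\xi^1+\dots+\xi^n$ and $y=\sqrt n\,\theta$. Then $B-H_j$ equals

$$D_j(n,y)=\big\langle\xi^1(T_n-y)_+-Y_j1\{T_n>y\}\big\rangle .$$

If $\ell>0$, define the *phase* $f\in[0,1)$ as the fractional part of $(y-n\xi_0)/\ell$. It locates the threshold between two consecutive levels of the input. If $\ell=0$, the term $\ell(\frac12-f)$ below is zero.

**Lemma 1.** *Let $\gamma_2=-\gamma/2$ and $\gamma_3=\gamma/2$. There are numbers $e_n\to0$ such that, for all $y$ and $j=2,3$,*

$$\Big|\sqrt n\,D_j(n,y)-\phi(y/\sqrt n)\big\{\ell(\tfrac12-f)+\gamma_j\big\}\Big|\le\frac{e_n}{1+y^2/n}. \tag{7}$$

*Proof.* We have $D_j(n,y)=\langle k_j(y-T_{n-2})\rangle$, where $k_j(x)=D_j(2,x)$. This kernel has bounded variation. It vanishes for $|x|>2M$, because $\langle\xi^1T_2\rangle=\langle Y_j\rangle=1$. Integrating from $-2M$,

$$\int k_j=\tfrac12\langle\xi^1(T_2+2M)^2\rangle-\langle Y_j(T_2+2M)\rangle=\tfrac\gamma2-\langle Y_jT_2\rangle=\gamma_j .$$

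If $\ell=0$, the local limit theorem [13] states that $\sqrt nP(T_n\in x+I)-|I|\phi(x/\sqrt n)\to0$ uniformly in $x$, for each bounded interval $I$. Enclosing $k_j$ between step functions shows that the left side of (7) tends to zero uniformly in $y$.

If $\ell>0$, then $k_j$ is affine on each cell $[x_i,x_i+\ell)$, where $x_i=2\xi_0+i\ell$. Its slope is $-\tau(x)$, with $\tau(x)=\langle\xi^11\{T_2>x\}\rangle$ and $\int\tau=1$. Comparing with the midpoint of each cell gives

$$\ell\sum_ik_j(x_i+f\ell)=\int k_j+\ell(\tfrac12-f)\int\tau=\gamma_j+\ell(\tfrac12-f).$$

The variable $y-T_{n-2}$ takes its values among the points $x_i+f\ell$. The lattice local limit theorem [12] states that $\sqrt nP(T_n=x)-\ell\phi(x/\sqrt n)\to0$ uniformly on $n\xi_0+\ell\mathbb Z$. So again the left side of (7) tends to zero uniformly.

It remains to obtain the decay in $y$. Split $T_{n-2}$ into two halves. If $|T_{n-2}-y|\le2M$, one half has modulus at least $|y|/2-M$. Bound the probability of this by the fourth moment, and apply (5) to the other half. The result is $\sqrt n|D_j|\le C(1+y^2/n)^{-2}$, which together with uniform convergence gives (7). ∎

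**Theorem 1.** *For every bounded code, uniformly for bounded $\theta$,*

$$\sqrt n\,\lambda_{2,3}=\frac{\phi(\theta)}{\Psi_0(\theta)}\Big\{\ell\big(\tfrac12-f\big)\mp\frac\gamma2\Big\}+o(1). \tag{8}$$

*Suppose that $|\gamma|<\ell$, and that the threshold $\theta_n$ is set by (R) with $a\ne1/\pi$, or by (G) with $g\neq2$. Then the phases $f_n$ are equidistributed in $[0,1)$. The orders $n$ at which the symmetric mixture is stable (for $p>n$) have natural density*

$$f_*=\frac12\Big(1-\frac{|\gamma|}{\ell}\Big). \tag{9}$$

*If $a>1/\pi$, respectively $g<2$, then also $\lambda_1>0$ for all large $n$.*

*Proof.* Equation (8) follows from Lemma 1 and $B\to\Psi_0$. Hence, for each $\epsilon>0$ and all large $n$, the mixture is stable if $0<f_n<f_*-\epsilon$ and unstable if $f_n>f_*+\epsilon$. The claim about $\lambda_1$ follows from $\theta_n\to t$. Only equidistribution remains.

For a bounded lattice variable, the local Edgeworth expansion ([12], Ch. VII) states that, uniformly on the lattice of $S$,

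$$P(S=x)=\frac{\ell}{\sqrt n}\Big\{\phi(x)\Big(1+\frac{\gamma(x^3-3x)}{6\sqrt n}\Big)+O\Big(\frac1{n(1+|x|)^4}\Big)\Big\}.$$

Multiply by $(x-\theta)_+^k$, with $k=1,2$, and sum over $x$. The main terms are Riemann sums of functions whose derivatives have bounded variation, so they differ from the integrals by $O(1/n)$. Thus

$$\psi_1=\Psi_1+\frac{\gamma\theta\phi(\theta)}{6\sqrt n}+O(1/n),\qquad\psi_2=\Psi_2+\frac{\gamma\phi(\theta)}{3\sqrt n}+O(1/n).$$

Also $B=\psi_2+\theta\psi_1$. Since $t$ is a simple root of (6), we obtain $\theta_n=t+t_1/\sqrt n+O(1/n)$ for a constant $t_1$. Therefore

$$f_n\equiv F(n)+o(1)\pmod 1,\qquad F(x)=(t\sqrt x+t_1-\xi_0x)/\ell .$$

Van der Corput's estimate [14] bounds an exponential sum of length $X$, whose phase has second derivative of exact order $\lambda$, by $O(X\lambda^{1/2}+\lambda^{-1/2})$. Since $t\ne0$, $|F''|$ is of order $X^{-3/2}$ on $[X,2X]$. So $\sum_{X<n\le2X}e^{2\pi ikF(n)}=O(X^{3/4})$ for each integer $k\ne0$, and Weyl's criterion applies. ∎

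### B. Arbitrary mixtures

If $|\gamma|>\ell$, Eq. (8) makes one eigenvalue negative at every phase. Unequal or negative overlaps do not remove this instability.

**Theorem 2.** *Let the code be bounded, with $|\gamma|>\ell$, and let $\Theta<\infty$. There is $\epsilon_0>0$, independent of $p$, such that every solution of (3) with $|\theta|\le\Theta$, with $\max_\mu|u_\mu|\le\epsilon_0$, and with at least one vanishing overlap is unstable.*

Under (R) or (G) the bound on $\theta$ is automatic, by Sec. II. The proof finds a cluster of nearly equal overlaps and applies Lemma 1 to it.

*Proof.* Changing the signs of both $\xi$ and $u$ if necessary, assume $\gamma>\ell$, and put $d=(\gamma-\ell)/2$. Take any sequence of such solutions with $\epsilon=\max|u_\mu|\to0$ and $\theta\to\theta_\infty$. It suffices to show that they are eventually unstable under (R). Fix a large integer $K$ and then a small $\omega>0$, to be specified below.

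*The cluster.* Sort the non-zero components into the classes

$$(1-\omega)^{j+1}\epsilon<\pm u_\mu\le(1-\omega)^j\epsilon,\qquad j\ge0 .$$

The classes with fewer than $K$ members contribute at most $2K\epsilon^2/\omega\to0$ to $|u|^2=1$. So some class has at least $K$ members. Take one with the least $j$, label $K$ of its members $1,\dots,K$, and put $x=(1-\omega)^j\epsilon$.

Write $S=S_0+S_1+S_2$, where $S_0$ contains these $K$ terms, $S_1$ the classes of smaller index, and $S_2$ the rest. Then $\langle S_0^2\rangle\to0$, $\langle S_1^2\rangle\to0$ and $v=\langle S_2^2\rangle\to1$. All coefficients in $S_2$ have modulus at most $x$.

*The test direction.* If the cluster is positive, let $\delta$ be the unit vector along $u_2e_1-u_1e_2$, and put $\zeta=\xi$. If it is negative, let $\delta=e_\nu$ with $u_\nu=0$, and put $\zeta=-\xi$. Here $e_\mu$ are the coordinate vectors. In both cases $\delta\perp u$.

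Put $y=(\theta-S_1-S_2)/x$. The first component of (3) gives $B-\langle(\delta\cdot\xi)^21_A\rangle=\langle\Delta(y)\rangle$, where, for fixed $y$,

$$\Delta(y)=\frac{x}{|u_1|}\big\langle\zeta^1(S_0/x-y)_+\big\rangle-\big\langle(\delta\cdot\xi)^21\{S_0/x>y\}\big\rangle .$$

The variable $S_0/x$ differs from $T=\zeta^1+\dots+\zeta^K$ by at most $\kappa=KM\omega$. In particular $1\{S_0/x>y\}\ge1\{T>y+\kappa\}$. Moreover $x/|u_1|=1+O(\omega)$, and in the positive case $(\delta\cdot\xi)^2=Y_2+O(\omega)$. Hence

$$\Delta(y)\le D(K,y+\kappa)+C_K\,\omega\,1\{|y|\le2KM\}.$$

Here $C_K$ depends on $K$, and $D$ is $D_2$ for $\xi$ in the positive case and $D_3$ for $-\xi$ in the negative case. For $|y|>2KM$ both $\Delta$ and $D$ vanish.

In either case the braces in (7) are at most $-d$. So $\Delta\le\chi$, where

$$\chi(y)=\frac1{\sqrt K}\Big\{-d\,\phi\Big(\frac{y+\kappa}{\sqrt K}\Big)+\frac{e_K}{1+(y+\kappa)^2/K}\Big\}+C_K\,\omega\,1\{|y|\le2KM\}$$

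and $e_K$ is the error in Lemma 1. Taking $K$ large and then $\omega$ small, we make $\int\chi\le-d/2$ and make the total variation $\mathrm{Var}\,\chi$ as small as we wish.

*The average over $y$.* By (5) and integration by parts, replacing $S_2$ by $\sqrt v\,z$ changes $\langle\chi(y)\rangle$ by at most $Cx\,\mathrm{Var}\,\chi$, with $C$ independent of $K$ and $\omega$. After the replacement the average is

$$\frac{x}{\sqrt v}\int\chi(y)\Big\langle\phi\Big(\frac{\theta-S_1-xy}{\sqrt v}\Big)\Big\rangle dy=x\Big\{\phi(\theta_\infty)\int\chi+o(1)\Big\},$$

by dominated convergence. Choose $K,\omega$ so that $C\,\mathrm{Var}\,\chi\le d\phi(\Theta)/4$. Then eventually

$$\langle(\delta\cdot\xi)^21_A\rangle\ge B+x\,d\,\phi(\Theta)/8 . \tag{10}$$

*The regulation.* To obtain $Q(\delta)$ we subtract the squared projection of $(\delta\cdot\xi)1_A$ on the span of $1_A$ and $(S-\theta)_+$. The Gram matrix of these two functions tends to its Gaussian value, which is non-singular. By (3), $\langle\delta\cdot\xi\,(S-\theta)_+\rangle=0$. The conditional mean of $(\delta\cdot\xi)1_A$ given $y$ vanishes for $|y|>KM$, so (5) gives $|\langle\delta\cdot\xi\,1_A\rangle|\le P(|y|\le KM)=O(x)$. The subtracted term is thus $O(x^2)$, and (10) yields $Q(\delta)>B$. ∎

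The vanishing overlap cannot be dispensed with. If $\gamma>\ell$, Eq. (8) applied to $-\xi$ shows that, for large $p$, the single state in which all $p$ overlaps are equal and negative is stable.

## IV. Particular coding schemes

If the rates $\eta$ are quantized in steps $h$, then $\gamma/\ell=\langle(\eta-a)^3\rangle/\{h\,a(1-a)\}$. The ternary code of [9] takes the values $0,\frac12,\frac32$ with probabilities $1-\frac{4a}3,\ a,\ \frac a3$. For $a<\frac34$ it has $h=\frac12$ and $\langle\eta^3\rangle=5a/4$. Since $\gamma$ and $\ell$ do not change when rates are rescaled, spike counts can be treated in the same way.

| Code | $\gamma/\ell$ | Density of stable orders |
|---|---|---|
| Binary | $1-2a$ | $\min(a,1-a)$ |
| Ternary, $\frac12<a<\frac34$ | $\dfrac{8a^2-12a+5}{2(1-a)}$ | $\dfrac{(2a-1)(3-4a)}{4(1-a)}$ |
| Ternary, $a<\frac12$ | the same expression, now $>1$ | $0$ |
| Binomial count, spike probability $q$ | $1-2q$ | $\min(q,1-q)$ |
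| Uniform on equally spaced levels | $0$ | $\frac12$ |
| Bounded with a density, $\gamma\ne0$ | $\pm\infty$ | $0$ |

The unbiased binary code has half of its orders stable, the same fraction as in [1]. Sparse binary coding makes the stable orders rare, but infinitely many remain. The ternary code at $a=2/3$ has one stable order in twelve, and under (R) these satisfy $\lambda_1,\lambda_2,\lambda_3>0$ for large $n$. For binomial and uniform codes the density does not depend on the number of levels.

For binary coding the rule can be checked exactly. Let the threshold on $\eta^1+\dots+\eta^n$ be $k+f$, with $0\le k\le n-1$, and put $P_k=\binom{n-1}{k}a^k(1-a)^{n-1-k}$. Direct evaluation gives

$$D_2=P_k\Big(\frac k{n-1}-f\Big),\qquad D_3=P_k\,(1-a-f).$$

Since $k/n\to a$, the stable window tends to $0<f<\min(a,1-a)$, as in (9).

Low orders need not follow the rule. Take the ternary code with $n=2$, and put $p_0=1-4a/3$. As the threshold on $\eta^1+\eta^2$ decreases to $\frac12$,

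$$1-B\to\frac{p_0^2}{2(1-a)},\qquad1-H_2=\frac{p_0}{4(1-a)},\qquad1-H_3=p_0^2+2ap_0 .$$

For $\frac38<a<\frac34$ we have $B>H_2$, $B>H_3$ and $\theta<0$. At zero load there is therefore a narrow window of gains in which the ternary 2-mixture has all three eigenvalues positive. At $a=\frac12$ it is $\frac98<g<\frac65$. This window was not found in [9].

## V. Finite networks

We return to the network (1), (2) with its random patterns. Throughout this section, $\theta_n$, $f_n$ and $t$ are those given by (R). For a set $I$ of $n$ patterns, let $u_I$ have components $n^{-1/2}$ on $I$ and zero elsewhere. Let $\mathcal C_I(r)$ be the cone of states $V\in\Omega$ whose overlap vector is a positive multiple of $u_I+\delta$, with $\delta\perp u_I$ and $|\delta|\le r$.

**Theorem 3.** *Let the code be bounded.*

*(a) Suppose $|\gamma|<\ell$ and $0<b<f_*/2$. There are $c_1>0$, $\rho\in(0,\frac12)$ and $n_0$, depending only on the code and $b$, with the following property. If*

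$$n\ge n_0,\qquad b\le f_n\le f_*-b,\qquad n\le p\le c_1N/n^2,$$

*then, with probability at least $1-C\exp(-c_1N/n^2)$, each of the $\binom pn$ disjoint cones $\mathcal C_I(\rho/\sqrt n)$ is mapped into itself by the update and contains an attractor.*

*(b) For every $L>0$ there is $\Lambda$, depending only on the code and $L$, with the following property. If $n\ge\Lambda$, $p\ge\Lambda n$ and $\Lambda/n^2\le\alpha\le1/\Lambda$, then, with probability at least $1-Ce^{-cp}$, no cone $\mathcal C_I(L/\sqrt n)$ contains a fixed point.*

Neighbouring vectors $u_I$ are $\sqrt{2/n}$ apart. Part (b) thus says that at orders far above $\alpha^{-1/2}$ no fixed point is close enough to a symmetric mixture to be identified with it.

The restoring force in (8) is only of order $n^{-1/2}$. We therefore need estimates of the nonlinearity and of the sampling error that are uniform in $n$ and $p$.

**Lemma 2.** *Let $u=u_I$ with $n\ge3$, and let $H=\langle\xi\xi^{\mathsf T}1_A\rangle$. For all $\delta$ and $\theta$,*

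$$\big\langle\xi\,((u+\delta)\cdot\xi-\theta)_+\big\rangle=Bu+H\delta+R,\qquad|R|\le C|\delta|\,(|\delta|+n^{-1/2}).$$

*If $\theta$ is at distance at least $d/\sqrt n$ from the support of $S$, then $|R|\le C(1+1/d)|\delta|^2$.*

*Proof.* With $X=\delta\cdot\xi$,

$$|(S+X-\theta)_+-(S-\theta)_+-X1_A|\le|X|\,1\{|S-\theta|\le|X|\}.$$

Divide the $p$ patterns into three blocks, each containing at least $\lfloor n/3\rfloor$ members of $I$. For a unit vector $v$, decompose $X=\sum_kX_k$ and $v\cdot\xi=\sum_lW_l$ accordingly. Since $|X|\le3\max_k|X_k|$,

$$|v\cdot R|\le3\sum_{k,l}\big\langle|W_l||X_k|\,1\{|S-\theta|\le3|X_k|\}\big\rangle .$$

Condition on the blocks $k$ and $l$. At least one block remains free, so by (5) the event has conditional probability at most $C(|X_k|+n^{-1/2})$. The bounds $\langle W_l^2\rangle\le1$ and $\langle X_k^4\rangle\le C|\delta|^4$ give the first claim. Under the second hypothesis the event is empty unless $n^{-1/2}\le3|X_k|/d$, which gives the second. ∎

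Put $\tilde\xi=(1,\xi)\in\mathbb R^{p+1}$, and define the sampling error

$$Z(w,\theta)=[\tilde\xi\,(w\cdot\xi-\theta)_+]-\langle\tilde\xi\,(w\cdot\xi-\theta)_+\rangle .$$

**Lemma 3.** *Let $\sqrt\alpha\le\varepsilon\le1$, and fix a ball of radius $r$ in the space of $(w,\theta)$. With probability at least $1-Ce^{-2N\varepsilon^2}$, $Z$ differs from its value at the centre by at most $Cr\varepsilon$ throughout the ball.*

*Proof.* This is a standard chaining argument [15]. Take two points at distance $d$ and a unit vector $v$. The variable $v\cdot\tilde\xi\,\{(w\cdot\xi-\theta)_+-(w'\cdot\xi-\theta')_+\}$ is a product of sub-Gaussian variables with norms at most $C$ and $Cd$. By Bernstein's inequality, its average over the units deviates from its mean by more than $Cd(\sqrt{x/N}+x/N)$ with probability at most $2e^{-x}$. To bound the norm of the increment of $Z$, it suffices to let $v$ run over a $\frac12$-net of $5^{p+1}$ points.

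Cover the ball by nets of mesh $2^{-k}r$ with at most $(3\cdot2^k)^{p+1}$ points, the net $k=0$ being the centre. Link each point of net $k$ to a nearest point of net $k-1$, and use $x=C'kN\varepsilon^2$ for these links. Since $N\varepsilon^2\ge p$, for large $C'$ the total failure probability is at most $Ce^{-2N\varepsilon^2}$. The increments along any chain sum to at most $Cr\sum_k2^{-k}(\sqrt k\,\varepsilon+k\varepsilon^2)\le Cr\varepsilon$, and $Z$ is continuous. ∎

*Proof of Theorem 3.* Apply Lemma 3 to the ball of radius $|t|+3$ about the origin, where $Z=0$. On the resulting event, $|Z|\le C\varepsilon$ for all $|w|\le2$ and $|\theta-t|\le1$. This one event serves for every $I$.

Let $w=u+\delta$, with $u=u_I$ and $\delta\perp u$. The averages $[(w\cdot\xi-\theta)_+]$ and $[(w\cdot\xi-\theta)_+^2]=(-\theta,w)\cdot[\tilde\xi(w\cdot\xi-\theta)_+]$ are within $C(|\delta|+\varepsilon)$ of $\psi_1$ and $\psi_2$. For large $n$, $\hat a$ has slope at most $-c$ on $|\theta-t|\le1$, and its empirical counterpart is continuous and monotone. So, for small $|\delta|$ and $\varepsilon$, the update of the input $w\cdot\xi$ is defined, and its threshold satisfies

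$$|\theta-\theta_n|\le C(|\delta|+\varepsilon). \tag{11}$$

From now on we drop the first component of $Z$. The new overlap vector is a positive multiple of $Bu+H\delta+R+Z$, with $B$ and $H$ evaluated at this $\theta$ and $B\ge c$. The matrix $H$ preserves $u^\perp$, where its eigenvalues are $H_2$ and $H_3$. Writing the vector as $\beta(u+\delta^+)$ with $\delta^+\perp u$, we obtain

$$\beta=B+u\cdot(R+Z),\qquad\beta\,\delta^+=H\delta+(R+Z)_\perp . \tag{12}$$

*(a)* Take $\varepsilon=\sqrt{c_1}/n$ and $|\delta|\le r=\rho/\sqrt n$. By (11), if $\rho$ is small and $n$ large, the phase of $\theta$ lies between $b/2$ and $f_*-b/2$. Lemmas 1 and 2 then give

$$\max(H_2,H_3)\le B-\frac{c_2}{\sqrt n},\qquad e:=|R|+|Z|\le\frac{C_2(\rho^2+\sqrt{c_1})}{n},$$

where $c_2,C_2$ depend only on the code and $b$. Choose $\rho$, and then $c_1$, so that $2C_2(\rho^2+\sqrt{c_1})<c_2\rho$. Then $e(1+r)<c_2r/\sqrt n$, and (12) yields $\beta>0$ and

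$$|\delta^+|\le\frac{(B-c_2/\sqrt n)\,r+e}{B-e}<r .$$

The update thus maps $\mathcal C_I(r)$ into its interior relative to $\Omega$. The same calculation with $\delta=0$ shows that the cone contains the response to the input $u\cdot\xi$, so it is not empty.

The union of the cone with the states having $m=0$ is compact, so $|m|$ attains its maximum over the cone at some $V^*$. The update stays in the cone and increases $|m|$ except at fixed points. Hence $V^*$ is a fixed point. Being its own image, it lies in the interior, and so it is a local minimum of the energy on $\Omega$. Finally, since $\rho<\frac12$, the $n$ largest overlaps of any state in the cone are those indexed by $I$. The cones are therefore disjoint.

*(b)* Take $\varepsilon=\sqrt\alpha$, and let a prime denote the components outside $I$. At a fixed point with $|\delta|\le L/\sqrt n$ we have $\delta^+=\delta$, so (12) gives $Z'=(\beta-H_3)\delta'-R'$. Lemma 1 gives $|B-H_3|\le C/\sqrt n$, and Lemma 2 gives $|R|\le C_L/n$, where $C_L$ depends also on $L$. Thus

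$$|Z'(w,\theta)|\le C_L\big(1/n+\varepsilon/\sqrt n\big). \tag{13}$$

We now bound $Z'$ from below. The components of $Z'(u,\theta_n)$ are $[\xi^\nu(S-\theta_n)_+]$, $\nu\notin I$. Given the patterns in $I$, they are independent and centred, with variance $\sigma^2=[(S-\theta_n)_+^2]/N$ and fourth moment at most $C\sigma^4$. By the Paley–Zygmund inequality, each has modulus at least $\sigma/2$ with probability at least $c$. By Chernoff's bound, $|Z'(u,\theta_n)|^2\ge cp\sigma^2$ except with probability $e^{-cp}$. On our event $\sigma^2\ge c/N$, so $|Z'(u,\theta_n)|\ge c_3\varepsilon$. This holds for all $I$ at once, except with probability $e^{-cp/2}$, because $\binom pn\le e^{cp/2}$ when $p/n$ is large.

Next apply Lemma 3 to the at most $2^p$ balls of radius $C(L/\sqrt n+\varepsilon)$ about the points $(u_I,\theta_n)$. By (11), the ball belonging to $I$ contains $(w,\theta)$. For large $\Lambda$ we obtain $|Z'(w,\theta)|\ge c_3\varepsilon/2$. Together with (13) this forces $\varepsilon\le C_L'/n$, which contradicts $\alpha\ge\Lambda/n^2$ once $\Lambda$ is large enough. ∎

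**Corollary.** *Let the code be bounded, with $|\gamma|<\ell$ and $a\ne1/\pi$. Take $b=f_*/4$ and put $x=\min(p/2,\sqrt{c_1N/p})$. If $x$ exceeds a constant depending on the code, the network has at least $(p/x)^{x/2}$ mixture attractors, with probability tending to one as $N\to\infty$.*

*Proof.* By Theorem 1, the orders with $b\le f_n\le f_*-b$ have density $f_*/2>0$. For large $x$ one of them lies between $x/2$ and $x$. Apply Theorem 3(a), noting that $\binom pn\ge(p/n)^n\ge(p/x)^{x/2}$ and $N/n^2\ge cN^{1/3}$. ∎

Such a network has $\exp(cN^{1/3})$ spurious attractors or more when it stores $p=\lfloor N^{1/3}\rfloor$ patterns. At a small fixed load $\alpha$ it has at least $N^{c/\sqrt\alpha}$.

## VI. Diluted networks

Under extreme dilution, $\alpha$ denotes the number of patterns per connection received. The mean field equations add to the input an independent Gaussian noise of variance $\alpha\langle V^2\rangle=\alpha a$ [16,17]. The statement below concerns these equations, under (R). The noise rounds the sawtooth $\frac12-f$ into

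$$s_r(f)=\big\langle\tfrac12-\mathrm{frac}(f-rz)\big\rangle=\sum_{k\ge1}e^{-2\pi^2k^2r^2}\,\frac{\sin2\pi kf}{\pi k}.$$

**Proposition.** *Let the code be bounded, with $\ell>0$. Let $n\to\infty$ along a sequence with $f_n\to f$ and $\alpha n\to\kappa\in(0,\infty)$, and put $r=\sqrt{\kappa\Psi_2(t)}/\{\ell\Psi_0(t)\}$. For large $n$ the diluted equations have a symmetric $n$-mixture solution. It is stable if $s_r(f)>|\gamma|/2\ell$ and unstable if $s_r(f)<|\gamma|/2\ell$.*

*Proof.* Write the normalized input as $S+r'\ell z/\sqrt n$, with $r'$ bounded. The noise is centred, so it changes $\psi_2$ by $O(1/n)$, and by (5) the same holds for $\psi_1$. The root of (R) therefore moves by $O(1/n)$, and its phase by $o(1)$ modulo 1.

Since $|m|^2=aB^2/\psi_2$, the noise has the required variance when $\alpha n=r'^2\ell^2B^2/\psi_2$. The right side is continuous in $r'$ and tends to $r'^2\ell^2\Psi_0(t)^2/\Psi_2(t)$. So there is a solution with $r'\to r$.

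Now $B-H_j=\langle D_j(n,y-r'\ell z)\rangle$. By Lemma 1, $\sqrt n(B-H_j)\to\phi(t)\{\ell s_r(f)+\gamma_j\}$. In the direction $u$, the form (4) with the noisy input in place of $S$ is at most the variance of the noise, which tends to zero. ∎

If $0<f<f_*$, the stability condition holds for small $\kappa$. In the diluted equations, mixtures thus survive to orders $n\sim\alpha^{-1}$, compared with $n\sim\alpha^{-1/2}$ in the fully connected network.

## VII. Conclusion

Graded units and non-binary patterns are not enough to remove mixture states. For bounded codes, the stability of high-order mixtures is decided by comparing the step of the code with its skewness. If the step is larger, a definite fraction of all orders is stable, however many rate levels the code has. If the skewness is larger, thinly spread mean field mixtures that omit a pattern are unstable, even for a code with only three levels.

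The equality $|\gamma|=\ell$ is not decided at the order computed here. It includes the ternary code at $a=1/2$, which is the case shown in the simulations of [9], and symmetric continuous codes. We have not treated unbounded codes, such as the exponential one, and Theorem 2 does not exclude mixtures dominated by a few patterns. The trapping cones of Theorem 3 are narrow, and it remains open what share of all cues they attract together.
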